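# COUNTING THE MAXIMAL COVERS OF A RANDOM KNAPSACK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the maximal covers implied by a 0-1 knapsack constraint whose $n$ coefficients are independent and uniform on $\{1,\dots,R\}$. The right-hand side is asymptotically a fraction $\rho\in(0,1)$ of their sum, and $n/R$ tends to a finite limit $\lambda$. After normalization, the number of maximal covers converges in distribution to an explicit non-constant random variable, which is governed by the extreme coefficients. For $\lambda=0$ and a right-hand side of half the sum, the expected number is asymptotic to $\sqrt{6/\pi}\,2^n n^{-3/2}$. The procedure based on consecutive minimal covers and alternates finds about $(1+\lambda/2)g(\rho)n^2$ of them, where $g$ is given in closed form. With probability tending to one, every maximal cover induces a facet if $\rho>1/3$, and some maximal cover does not if $\rho<1/3$.

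**Keywords:** Maximal covers, strong covers, random knapsack constraints, limit laws, facets

**Mathematics Subject Classification:** 90C10, 90C57, 60C05

## 1 Introduction

Consider a knapsack constraint in 0-1 variables,

$$\sum_{j\in J}a_jx_j\le b,\tag{1}$$

where $J=\{1,\dots,n\}$, all data are integers, and $0<a_1\le\dots\le a_n\le b<S=\sum_{j\in J}a_j$.

A set $C\subseteq J$, together with an inequality $\sum_{j\in C}x_j\le k$ with $k$ integer, is a *cover implied by* (1) if every 0-1 solution of (1) satisfies that inequality. The cover is *maximal* if no other implied cover has an inequality that dominates it on $[0,1]^n$. Maximal covers are the extensions of the classical strong covers, and they serve to tighten 0-1 models, see [1, 2, 8, 11, 13].

Muñoz [11] gave two procedures for identifying them. *Algorithm 1* lists all maximal covers. *Algorithm 2*, which improves a procedure of [6], lists those that arise from consecutive minimal covers and their alternates. On a random constraint with 40 variables, the first returned 5 817 165 247 covers and the second returned 96. We ask what laws lie behind such figures, and how many of these covers induce facets.

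We take coefficients uniform on $\{1,\dots,R\}$, with $b/S\to\rho\in(0,1)$ and $n/R\to\lambda<\infty$. The answers are the following.

- The number of maximal covers has an explicit limit law. In particular, the proportion of minimal covers with a maximal extension tends to a random variable, which can be arbitrarily close to 0 and to 1.
- The output of Algorithm 2 obeys a law of large numbers of order $n^2$. The improvement introduced in [11] multiplies it by $1+\lambda/2$.
- All but an exponentially small proportion of the maximal covers induce facets, and $\rho=1/3$ is the threshold for all of them to do so.

Sperner's theorem bounds the number of minimal covers, hence of maximal covers, by $\binom{n}{\lfloor n/2\rfloor}$. Constraints with few distinct coefficients and many minimal covers appear in [9], and the related inclusionwise maximal solutions are studied in [10]. The probabilistic analyses in [5, 7] concern the integrality gap and exact solution. We know of no earlier asymptotic count of maximal covers for random constraints. Our local limit estimate follows the Fourier method used for random partitions in [4] and the change of measure in [3]. Its role here is to separate the bulk of the coefficients from the two ends of the list, where maximality is decided.

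Section 2 fixes the model and recalls the known results that we need. Sections 3 and 4 count the covers found by Algorithms 1 and 2, respectively. Section 5 deals with facets. Section 6 compares the formulas with the tables of [11], and Section 7 contains the conclusions.

## 2 Covers and random constraints. Basic concepts and results

Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$. We put $a_j=\lceil RU_j\rceil$ and $w_j=a_j/R$, where $R=R(n)$ is an integer. The integer $b$ may depend on the coefficients. Throughout we assume that, as $n\to\infty$,

$$R\to\infty,\qquad n/R\to\lambda\in[0,\infty],\qquad b/S\to\rho\in(0,1)\ \text{ in probability}.$$

The parameter called $\rho$ in [11] has the same limit as $b/S$. An event holds *with high probability* if its probability tends to 1.

For a non-empty $C\subseteq J$, let $\underline\gamma(C)$ and $\overline\gamma(C)$ be its least and greatest indices, and let $E(C)=C\cup\{j\in J\mid j>\overline\gamma(C)\}$ be its extension. We define

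$$\delta(C)=\sum_{j\in C}w_j-\frac bR,\qquad u(C)=w_{\underline\gamma(C)},\qquad v(C)=w_{\overline\gamma(C)}-w_{\overline\gamma(J\setminus E(C))},$$

with $v(C)=\infty$ if $E(C)=J$. The set $C$ is a *minimal cover* if $0<\delta(C)\le u(C)$. It is *consecutive* if it is an interval of indices.

**Proposition 1** ([11, Proposition 4, Theorems 1 and 2]). *The map $C\mapsto E(C)$ is a bijection from the sets with $0<\delta(C)\le\min\{u(C),v(C)\}$ onto the maximal covers. The inequality induced by $E(C)$ has right-hand side $|C|-1$.*

**Proposition 2** ([11, Theorems 3 and 4, Propositions 8 and 9]). *For each consecutive minimal cover $C=\{j,\dots,r\}$, Algorithm 2 returns $E(C)$ if it is maximal. It also returns the sets $(E(C)\setminus\{k\})\cup\{l\}$ such that $k\in m(C)=\{k\in C\mid a_k=a_j\}$ and*

$$l<j,\qquad w_j-\delta(C)<w_l\le w_r-\delta(C).\tag{2}$$

*These sets are distinct and form its whole output.*

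The lower bound in (2) says that $l$ lies in the alternate of $C$. The upper bound says that $(C\setminus\{r\})\cup\{l\}$ satisfies (1), which combines the two cases of [11, Theorem 4].

**Proposition 3** ([1, 8, 13]). *Let $C$ be a minimal cover such that $E(C)$ is maximal, and let $j_1>j_2$ be the two greatest indices of $C$. Then $E(C)$ induces a facet of the convex hull of the 0-1 solutions of (1) if and only if $\delta(C)\le w_{j_1}+w_{j_2}-w_n$.*

We write $N$ for the number of minimal covers, $M_1$ for the number of maximal covers, and $M_2$ for the number returned by Algorithm 2. Fix $\varepsilon_n\to0$ such that $|b/S-\rho|\le\varepsilon_n$ with high probability.

**Definition 1.** *Constraint (1) is* **typical** *if*

*(T1) $|b/S-\rho|\le\varepsilon_n$;*

*(T2) $|w_j-j/n|\le n^{-1/3}+1/R$ for all $j\in J$;*

*(T3) $\sum_{j\in J}(1-\cos\omega w_j)\ge n/50$ whenever $1\le|\omega|\le\Omega=\min\{\pi R,n^4\}$.*

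All estimates for typical constraints are meant for large $n$ and are uniform over these constraints.

**Lemma 1.** *Conditions (T2) and (T3) hold with probability $1-O(n^{-2})$. Hence (1) is typical with high probability.*

Proof. Condition (T2) follows from $|w_j-U_j|\le1/R$ and the Dvoretzky–Kiefer–Wolfowitz inequality.

If $w$ is uniform on $\{1/R,\dots,1\}$ and $1\le\omega\le\pi R$, then

$$|\mathrm E\cos\omega w|\le\frac{|\sin(\omega/2)|}{R\sin(\omega/(2R))}.$$

For $\omega\ge4$ this is at most $\pi/\omega\le\pi/4$. On $[1,4]$ it converges uniformly to $\sin(\omega/2)/(\omega/2)\le2\sin(1/2)<0.96$. So the sum in (T3) has mean at least $0.04n$.

That sum does not depend on the order of the coefficients, so Hoeffding's inequality applies. Except with exponentially small probability, it is at least $0.03n$ at all $O(n^4)$ points of a grid of mesh $0.01$ in $[1,\Omega]$. It is even and $n$-Lipschitz in $\omega$, and (T3) follows. ■

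## 3 Number of all maximal covers implied by a random knapsack constraint

Given the constraint, let $\theta_n$ be the unique real number such that

$$\sum_{j\in J}w_jp_j=\frac bR,\qquad\text{where } p_j=\frac1{1+e^{\theta_nw_j}}.$$

We put

$$\sigma_n^2=\sum_{j\in J}w_j^2p_j(1-p_j),\qquad Z_n=e^{\theta_nb/R}\prod_{j\in J}(1+e^{-\theta_nw_j}),\qquad D_n=\frac{Z_n}{n\sigma_n\sqrt{2\pi}}.$$

Let $\theta$ solve $\int_0^1x(1+e^{\theta x})^{-1}dx=\rho/2$, and let $p=(1+e^\theta)^{-1}$ and $q=1-p$.

This integral is strictly decreasing in $\theta$, so (T1) and (T2) give $\theta_n\to\theta$ for typical constraints. Hence there is a constant $c>0$ with $c\le p_j\le1-c$ and $cn\le\sigma_n^2\le n$. Moreover,

$$\frac{\ln D_n}{n}\to\int_0^1H\Big(\frac1{1+e^{\theta x}}\Big)dx>0,$$

where $H(y)=-y\ln y-(1-y)\ln(1-y)$.

With the constraint fixed, let $\mathbf C$ be a random set that contains each $j$ independently with probability $p_j$. Bold symbols $\mathbf P$ and $\mathbf E$ refer to this set. Since $\mathbf P(\mathbf C=C)=e^{-\theta_n\delta(C)}/Z_n$, every family $\mathcal F$ of subsets of $J$ satisfies

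$$|\mathcal F|=Z_n\,\mathbf E\big[e^{\theta_n\delta(\mathbf C)}\,\mathbf 1\{\mathbf C\in\mathcal F\}\big].\tag{3}$$

**Lemma 2.** *Let (1) be typical. Uniformly over $F_1\subseteq F\subseteq J$ with $|F|\le3\ln^2n$, and over the multiples $\tau\in[0,1]$ of $1/R$,*

$$\mathbf P\big(0<\delta(\mathbf C)\le\tau\mid\mathbf C\cap F=F_1\big)=\frac{(1+o(1))\,\tau}{\sigma_n\sqrt{2\pi}}+O(n^{-2}).$$

Proof. All probabilities in this proof are conditional on $\mathbf C\cap F=F_1$. The variable $\delta(\mathbf C)$ is a constant plus a sum of independent terms bounded by 1. Its mean is $O(|F|)$ and its variance is $\sigma_n^2-O(|F|)$. By the central limit theorem, its characteristic function $\varphi$ satisfies $\varphi(y/\sigma_n)\to e^{-y^2/2}$ for every $y$. Also,

$$|\varphi(\omega)|\le\exp\Big(-\sum_{j\notin F}p_j(1-p_j)(1-\cos\omega w_j)\Big).$$

For some $c'>0$, this is at most $e^{-c'n\omega^2}$ when $|\omega|\le1$. By (T3), it is at most $e^{-c'n}$ when $1\le|\omega|\le\Omega$.

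Let $\kappa(\omega)=1$ if $\pi R\le n^4$, and $\kappa(\omega)=1-|\omega|/n^4$ otherwise. The substitution $\omega=y/\sigma_n$ on $[-1,1]$ and dominated convergence give, uniformly for $|x|\le2$,

$$\frac1{2\pi}\int_{-\Omega}^{\Omega}\kappa(\omega)e^{-\mathrm i\omega x}\varphi(\omega)\,d\omega=\frac{1+o(1)}{\sigma_n\sqrt{2\pi}}.\tag{4}$$

Suppose that $\pi R\le n^4$. As $R\delta(\mathbf C)$ is an integer, the left side of (4) equals $R\,\mathbf P(\delta(\mathbf C)=x)$ when $Rx$ is an integer. Summing over the $R\tau$ such points of $(0,\tau]$ proves the claim.

Now suppose that $\pi R>n^4$. The left side of (4) is then the density of $\delta(\mathbf C)+n^{-4}V$, where $V$ is independent of $\mathbf C$ and has density $(1-\cos y)/(\pi y^2)$. The perturbation exceeds $n^{-2}$ in absolute value with probability $O(n^{-2})$. Integrating (4) over $(n^{-2},\tau-n^{-2}]$ and over $(-n^{-2},\tau+n^{-2}]$ gives the lower and upper bounds. ■

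For $k\ge1$, $i\ge0$ and $t\ge1$, we say that $C$ has *type* $(k,i,t)$ if

$$\underline\gamma(C)=k,\qquad\overline\gamma(C)=n-i,\qquad\overline\gamma(J\setminus E(C))=n-i-t.$$

Let $\pi_{kit}$ be the probability that $\mathbf C$ has this type, and let $\ell=\lfloor\ln^2n\rfloor$.

**Proposition 4.** *If (1) is typical, then*

$$\frac{M_1}{D_n}=(1+o(1))\sum\pi_{kit}\,n\min\{w_k,\;w_{n-i}-w_{n-i-t}\}+O(n^{-1/2}),$$

$$\frac{N}{D_n}=(1+o(1))\sum\pi_{kit}\,nw_k+O(n^{-1/2}),$$

*where the sums run over the types with $k\le\ell$ and $i+t\le\ell$.*

Proof. A set that has none of these types either misses $\{1,\dots,\ell\}$ or meets $\{n-\ell,\dots,n\}$ in a possibly empty initial segment. Such sets have total probability at most $(\ell+3)(1-c)^\ell=O(n^{-2})$. Every minimal cover has $0<\delta\le1$. So, by (3), these sets contribute $O(Z_nn^{-2})$ to $N$ and to $M_1$.

Each type in the sums prescribes the intersection of $C$ with a fixed set of at most $2\ell+1$ indices. It also fixes $u(C)=w_k$ and $v(C)=w_{n-i}-w_{n-i-t}$. A minimal cover of this type has $0<\delta\le w_\ell=o(1)$, so the exponential factor in (3) is $1+o(1)$.

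Apply Lemma 2 to each type, with $\tau=\min\{u,v\}$ for $M_1$ and $\tau=u$ for $N$. The result follows from Proposition 1 and (3), because $Z_nn^{-2}/D_n=O(n^{-1/2})$. ■

Let $\Gamma_1<\Gamma_2<\cdots$ and $\Gamma'_1<\Gamma'_2<\cdots$ be independent Poisson processes of rate 1 on $(0,\infty)$. For $k\ge1$ and $i\ge0$, put

$$\xi_k=\lambda\lceil\Gamma_k/\lambda\rceil,\qquad\eta_i=\lambda\lfloor\Gamma'_{i+1}/\lambda\rfloor$$

if $0<\lambda<\infty$, and $\xi_k=\Gamma_k$, $\eta_i=\Gamma'_{i+1}$ if $\lambda=0$. We define

$$W_0=\sum_{k\ge1}2^{-k}\xi_k,\qquad W_1=\sum_{k\ge1,\;i\ge0,\;t\ge1}2^{-k}q^{i+1}p^t\min\{\xi_k,\;\eta_{i+t}-\eta_i\}.$$

Since $\sum_{i,t}q^{i+1}p^t=1$, we have $0<W_1\le W_0<\infty$ almost surely.

**Theorem 1.**

*(1) If $\lambda<\infty$, then $(N/D_n,\,M_1/D_n)\to(W_0,W_1)$ in distribution. In particular, $M_1/N\to W_1/W_0$ in distribution.*

*(2) If $\lambda=\infty$, then $M_1/N\to0$ in probability.*

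Proof. By Lemma 1 we may restrict attention to typical constraints. For fixed $k$ and $i$ we have $p_k\to1/2$ and $p_{n-i}\to p$. Therefore

$$\pi_{kit}\to2^{-k}q^{i+1}p^t.$$

Moreover, $\pi_{kit}\le(1-c)^{k+i+t}$ for all the types in Proposition 4.

(1) Represent the uniform spacings as normalized independent exponential variables. This shows that $(nU_k)_{k\ge1}$ and $(n(1-U_{n-i}))_{i\ge0}$ converge jointly, in finite-dimensional distributions, to $(\Gamma_k)$ and $(\Gamma'_{i+1})$. Now

$$nw_k=\frac nR\lceil RU_k\rceil,\qquad n(1-w_{n-i})=\frac nR\lfloor R(1-U_{n-i})\rfloor,$$

so these variables converge jointly to $(\xi_k)$ and $(\eta_i)$.

Hence, for each fixed $L$, the parts of the two sums in Proposition 4 with $k+i+t\le L$ converge jointly to the corresponding parts of the limit. Since $\mathrm E(nw_k)\le k+n/R$, the remaining terms have expected total at most

$$\sum_{k+i+t>L}(1-c)^{k+i+t}(k+n/R).$$

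This tends to 0 as $L\to\infty$, uniformly in $n$.

(2) Multiply both formulas of Proposition 4 by $R/n$. Since $a_k\ge1$, we get $RN/(nD_n)\ge1-o(1)$. On the other hand,

$$\frac{RM_1}{nD_n}=(1+o(1))\sum\pi_{kit}\min\{a_k,\;a_{n-i}-a_{n-i-t}\}+o(1).$$

For fixed $L$ we have $a_{n-L}=R$ with high probability, and then the terms with $k+i+t\le L$ vanish. The other terms are bounded as in claim (1), using $\mathrm Ea_k\le1+Rk/n$. ■

**Proposition 5.** *Let $\lambda<\infty$.*

*(1) If $\lambda=0$, then $\mathrm EW_0=2$ and $\mathrm EW_1=2/(1+2q)$. If $\lambda>0$, then*

$$\mathrm EW_1=\frac{\lambda p\int_0^\lambda e^{-px-q(\lambda-x)}\,dx}{(1-e^{-p\lambda})(1-e^{-(q+1/2)\lambda})}.$$

*(2) For every $\varepsilon>0$, each of the events $W_1<\varepsilon$, $W_1/W_0<\varepsilon$ and $W_1/W_0>1-\varepsilon$ has positive probability. In particular, neither $W_1$ nor $W_1/W_0$ is constant.*

Proof. Take indices $K$, $I$, $T$, independent of each other and of both processes, with laws $2^{-k}$, $q^ip$ and $p^{t-1}q$. Given the processes, $W_0$ is the mean of $\xi_K$ and $W_1$ is the mean of $\min\{\xi_K,\eta_{I+T}-\eta_I\}$.

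(1) A geometric sum of independent unit exponentials is exponential. So $\Gamma_K$, $A=\Gamma'_{I+1}$ and $B=\Gamma'_{I+T+1}-\Gamma'_{I+1}$ are independent exponential variables with rates $1/2$, $p$ and $q$. This settles the case $\lambda=0$. For $\lambda>0$ and an integer $d\ge1$,

$$\mathrm P(\xi_K\ge d\lambda)=e^{-(d-1)\lambda/2},\qquad\mathrm P(\eta_{I+T}-\eta_I\ge d\lambda)=e^{-(d-1)q\lambda}\,\mathrm Ee^{-q(\lambda-(A\bmod\lambda))}.$$

The variable $A\bmod\lambda$ has density $pe^{-px}/(1-e^{-p\lambda})$ on $[0,\lambda)$. Summing $\lambda$ times the product of the two probabilities over $d$ gives the formula.

(2) Condition on $(\Gamma_k)$. If $\Gamma'_{L+1}\le1/L$, then

$$W_1\le 1/L+W_0\,\mathrm P(I+T>L).$$

If instead $\Gamma'_{i+2}-\Gamma'_{i+1}\ge\xi_L+\lambda$ for $0\le i\le L$, then

$$W_1\ge(1-q^{L+1})\sum_{k\le L}2^{-k}\xi_k.$$

Both events have positive conditional probability for every $L$, and it suffices to take $L$ large. ■

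**Corollary 1.** *Let $\lambda<\infty$, and suppose that $|b-S/2|$ is bounded by a deterministic sequence that is $o(R\sqrt n)$. Then*

$$\frac{M_1}{\sqrt{6/\pi}\;2^n\,n^{-3/2}}\to W_1$$

*in distribution, with $p=q=1/2$. The expectations converge as well. Their limit is $1$ if $\lambda=0$, and*

$$\frac{\lambda^2}{2(e^{\lambda/2}-1)(1-e^{-\lambda})}\quad\text{if }\lambda>0.$$

Proof. Here (T2) implies (T1) with $\varepsilon_n=n^{-1/2}$, so the constraint is typical with probability $1-O(n^{-2})$. For typical constraints $\theta_n\to0$, and

$$\frac{b-S/2}R=\sum_jw_j\Big(p_j-\frac12\Big)=-(1+o(1))\frac{n\theta_n}{12}.$$

Hence $\theta_n=o(n^{-1/2})$ and $\sigma_n^2\sim n/12$. Also,

$$\ln Z_n=\theta_n\frac{b-S/2}R+\sum_j\ln\big(2\cosh(\theta_nw_j/2)\big)=n\ln2+o(1).$$

Thus $D_n\sim\sqrt{6/\pi}\,2^nn^{-3/2}$, and Theorem 1 applies.

For typical constraints, Proposition 4 gives $M_1/D_n=O(1+\sum_k(1-c)^knw_k)$, which has bounded second moment. The other constraints contribute $O(2^nn^{-2})$ to $\mathrm EM_1$. So the expectations converge, and Proposition 5 gives their limit. ■

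## 4 Number of maximal covers obtained from consecutive minimal covers and alternates

Whenever $\sum_{l\ge j}a_l>b$, let $r(j)$ be the least index with $\sum_{l=j}^{r(j)}a_l>b$. We put

$$C_j=\{j,\dots,r(j)\},\qquad\delta_j=\delta(C_j)\in(0,w_{r(j)}].$$

The consecutive minimal covers are the sets $C_j$ with $\delta_j\le w_j$. For such $j$, let $\nu_j$ be the number of indices $l$ that satisfy (2) for $C=C_j$. For all other $j$, including $j>n$, let $\nu_j=0$.

Let $\mu_j=|\{k\ge j\mid a_k=a_j\}|$ for $j\le n$, and $\mu_j=0$ for $j>n$. If $\nu_j>0$, then $w_{r(j)}>w_j$, and so $|m(C_j)|=\mu_j$. Proposition 2 therefore gives

$$M_2=\sum_j\mu_j\nu_j+O(n).\tag{5}$$

Let $M_2'$ be the number of covers obtained when $m(C)$ is replaced by $\{\underline\gamma(C)\}$, that is, without the improvement of [11]. In the same way, $M'_2=\sum_j\nu_j+O(n)$.

For $s\ge0$ we write $h=h(s)=\sqrt{\rho+s^2}$. The next lemma says that, locally, the numbers $\delta_j$ follow a rotation of a circle of length $h$.

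**Lemma 3.** *Let (1) be typical, let $0<s<\sqrt{1-\rho}$ and let $j=\lceil sn\rceil$. For each fixed $i\ge0$, the set $C_{j+i}$ is defined for large $n$, and*

$$w_{j+i}\to s,\qquad w_{r(j+i)}\to h,\qquad\operatorname{dist}(\delta_{j+i}-\delta_j+is,\;h\mathbb Z)\to0.$$

*If $\sqrt{1-\rho}<s<1$, then $\nu_{j+i}=0$ for large $n$.*

Proof. By (T1) and (T2), $b/R=\rho n/2+o(n)$ and, uniformly in $k\le r$,

$$\sum_{l=k}^rw_l=\frac{r^2-k^2}{2n}+o(n).\tag{6}$$

This gives every claim except the third limit. Since the coefficients are sorted, $r(k)\le r(k+1)\le r(k)+1$. So $\delta_{k+1}-\delta_k$ equals either $-w_k$ or $-w_k+w_{r(k+1)}$. Summing over $k=j,\dots,j+i-1$ gives the third limit. ■

**Lemma 4.** *Let $\lambda<\infty$ and $\overline\mu=1+\lambda/2$. Then $\mathrm E\mu_k^2$ is bounded uniformly in $n$ and $k$. Moreover, for $0<s<1$, $j=\lceil sn\rceil$ and every complex $z$ with $|z|=1$,*

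$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \mathrm E\Big|\frac1L\sum_{i=0}^{L-1}(\mu_{j+i}-\overline\mu)z^i\Big|=0.$$

Proof. If $\mu_k>d\ge1$, then $U_{k+d}-U_k<1/R$. This difference has the law of $U_d$, so $\mathrm P(\mu_k>d)\le(n/R)^d/d!$. That proves the moment bound, and also the whole lemma when $\lambda=0$.

Let $\lambda>0$. The density of $U_j$ is unimodal with maximum $O(\sqrt n)$. Hence the fractional part of $RU_j$ has density $1+O(\sqrt n/R)=1+o(1)$. The ratios $(U_{j+i}-U_j)/(1-U_j)$ are the order statistics of $n-j$ uniform variables independent of $U_j$, and $n(1-U_j)/(n-j)\to1$ in probability. Consequently, $(\mu_{j+i})_{i\ge0}$ converges in finite-dimensional distributions to

$$\mu_i^*=\big|\{k\ge i\mid\lfloor Y_k/\lambda\rfloor=\lfloor Y_i/\lambda\rfloor\}\big|.$$

Here $Y_0$ is uniform on $[0,\lambda)$ and independent of $(\Gamma_i)$, and $Y_i=Y_0+\Gamma_i$.

The sequence $(\mu^*_i)$ is stationary and square integrable. Given $Y_0,\dots,Y_i$, the mean of $\mu_i^*$ is $1+\lambda-(Y_i\bmod\lambda)$. Thus $\mathrm E\mu^*_i=\overline\mu$.

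Each step of $Y_i\bmod\lambda$ has density at least $e^{-\lambda}/\lambda$. So, given $Y_0,\dots,Y_d$ and for $i\ge2d$, the law of $Y_i\bmod\lambda$ is within $(1-e^{-\lambda})^d$ of uniform in total variation. The variable $\min\{\mu_0^*,d\}$ is determined by $Y_0,\dots,Y_d$, and it tends to $\mu^*_0$ in mean square as $d\to\infty$. It follows that $\operatorname{Cov}(\mu^*_0,\mu^*_i)\to0$.

By uniform integrability and the Cauchy–Schwarz inequality, the upper limit in the statement is at most

$$\Big(\frac1{L^2}\sum_{i,i'<L}|\operatorname{Cov}(\mu_i^*,\mu_{i'}^*)|\Big)^{1/2},$$

which tends to 0. ■

With $\zeta=\sqrt{1-\rho}$, we define

$$g(\rho)=\begin{cases}1-\zeta+\dfrac\rho2\Big(\operatorname{artanh}\zeta-1-\dfrac34\ln3\Big)&\text{if }\rho\le3/4,\\[2mm]\dfrac14\big(\zeta-\rho\operatorname{artanh}\zeta\big)&\text{if }\rho\ge3/4.\end{cases}$$

**Theorem 2.** *If $\lambda<\infty$, then, in probability,*

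$$\frac{M_2}{n^2}\to\Big(1+\frac\lambda2\Big)g(\rho)\qquad\text{and}\qquad\frac{M_2'}{n^2}\to g(\rho).$$

Proof. For $0<s<\zeta$, let $F_s$ be the $h$-periodic function that equals $\min\{x,h-s\}$ on $[0,s]$ and 0 on $(s,h)$. Its mean value is

$$f(s)=\frac{s^2-(\max\{2s-h,0\})^2}{2h}.$$

Put $f(s)=0$ for $s\ge\zeta$. For $j=\lceil sn\rceil$ and an integer $L\ge1$, let

$$A_{n,L}(s)=\frac1L\sum_{i=0}^{L-1}\mu_{j+i}\frac{\nu_{j+i}}n.$$

We claim that, for all but countably many $s\in(0,1)$,

$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \mathrm E\big[\,|A_{n,L}(s)-\overline\mu f(s)|\,\mathbf 1\{\text{(1) is typical}\}\big]=0.\tag{7}$$

For $s>\zeta$ this is part of Lemma 3. The ratio $s/h(s)$ is strictly increasing, so we may assume that $s<\zeta$ and that $s/h$ is irrational.

Let $k=j+i$ with $i$ fixed. If $\delta_k\le w_k$, then (2), (T2) and Lemma 3 give

$$\frac{\nu_k}n=\min\{s,h-\delta_k\}-(s-\delta_k)+o(1)=\min\{\delta_k,h-s\}+o(1).$$

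Otherwise $\nu_k=0$ and $s-o(1)\le\delta_k\le h+o(1)$. In both cases the point $(\delta_k,\nu_k/n)$ lies within $o(1)$ of the graph of $F_s$.

Fix $\varepsilon>0$. Since $F_s$ is Riemann integrable, there are real trigonometric polynomials

$$P^\pm(x)=\sum_dc_d^\pm e^{2\pi\mathrm i\,dx/h}$$

with $P^-\le F_s\le P^+$ and $c_0^+-c_0^-\le\varepsilon$. Their uniform continuity and Lemma 3 yield

$$P^-(\delta_j-is)-o(1)\le\frac{\nu_{j+i}}n\le P^+(\delta_j-is)+o(1).$$

The starting point $\delta_j$ depends on the multiplicities $\mu_{j+i}$. We remove it by a bound that holds for every starting point, in the spirit of the Wiener–Wintner theorem [12]. With $z_d=e^{-2\pi\mathrm i\,ds/h}$,

$$\Big|\frac1L\sum_{i<L}\mu_{j+i}P^\pm(\delta_j-is)-\overline\mu c_0^\pm\Big|\le\sum_d|c_d^\pm|\,\Big|\frac1L\sum_{i<L}(\mu_{j+i}-\overline\mu)z_d^i\Big|+\sum_{d\ne0}\frac{2\overline\mu\,|c_d^\pm|}{L\,|1-z_d|}.$$

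The sums over $d$ are finite, and $z_d\neq1$ for $d\ne0$. By Lemma 4, the mean of the right side tends to 0 when $n\to\infty$ and then $L\to\infty$. Since $c_0^-\le f(s)\le c_0^+$ and $\varepsilon$ is arbitrary, (7) follows.

The means in (7) are uniformly bounded, by Lemma 4 and $\nu_k\le n$. So (7) may be integrated over $s$. Furthermore,

$$\Big|\frac1{n^2}\sum_k\mu_k\nu_k-\int_0^1A_{n,L}(s)\,ds\Big|\le\frac1n\sum_{k<L}\mu_k,$$

and the right side has mean $O(L/n)$. Together with (5), this shows that $M_2/n^2\to\overline\mu\int_0^\zeta f(s)\,ds$ in probability. The same argument, with 1 in place of $\mu_k$ and $\overline\mu$, applies to $M'_2$.

It remains to evaluate the integral. We have $2s>h$ exactly when $s>\sqrt{\rho/3}$, and $\sqrt{\rho/3}<\zeta$ exactly when $\rho<3/4$. The primitives

$$\int\frac{s^2}h\,ds=\frac{sh-\rho\ln(s+h)}2,\qquad\int\frac{(2s-h)^2}h\,ds=\frac52sh-2s^2-\frac32\rho\ln(s+h),$$

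together with $\ln((1+\zeta)/\sqrt\rho)=\operatorname{artanh}\zeta$, give $\int_0^\zeta f(s)\,ds=g(\rho)$. ■

## 5 Maximal covers that induce facets

For $\lambda<\infty$, Theorems 1 and 2 show that Algorithm 2 misses exponentially many maximal covers. We now show that nearly all of them are needed to describe the convex hull of the 0-1 solutions.

**Theorem 3.** *The following statements hold with high probability.*

*(1) If $\lambda<\infty$, the proportion of maximal covers that do not induce facets is at most $e^{-c''n}$, for a constant $c''>0$.*

*(2) If $\rho>1/3$, every maximal cover induces a facet.*

*(3) If $\rho<1/3$, some maximal cover returned by Algorithm 2 does not induce a facet.*

Proof. We may assume that the constraint is typical. We use the notation of Proposition 3.

(1) Suppose that a minimal cover $C$ contains an index at most $n/4$ and two indices greater than $3n/4$. By (T2),

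$$\delta(C)\le u(C)\le1/3\le w_{j_1}+w_{j_2}-w_n.$$

The sets without such indices have $\mathbf P$-probability at most $(n+2)(1-c)^{n/4-1}$. By identity (3) and Proposition 3, at most $O(Z_n\,n(1-c)^{n/4})$ maximal covers fail to induce facets. Since $W_1>0$ almost surely, Theorem 1 gives $M_1\ge D_n/n\ge Z_nn^{-3}$ with high probability.

(2) Let $C$ be a minimal cover, and put $x=u(C)$ and $y=w_{j_2}$. All indices of $C$ other than $j_1$ lie between $\underline\gamma(C)$ and $j_2$. From $\delta(C)>0$ and (6) we get $y^2\ge\rho+x^2-o(1)$. The Cauchy–Schwarz inequality gives $2\sqrt{\rho+x^2}\ge\sqrt{3\rho}+x$. Hence, uniformly in $C$,

$$w_{j_1}+w_{j_2}-w_n-\delta(C)\ge2y-1-x\ge\sqrt{3\rho}-1-o(1)>0,$$

and Proposition 3 applies.

(3) At $s=\sqrt{\rho/3}$ we have $h=2s$, and $2h-1<s$ because $\rho<1/3$. So we can choose a slightly smaller $s>0$ such that $s/h$ is irrational and

$$2h-1<s<h-s.$$

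In particular $h<1$, so $s<\sqrt{1-\rho}$. Let $j=\lceil sn\rceil$, and let $Q$ be the middle third of the interval $(\max\{2h-1,0\},\,s)$.

The multiples of $s$ are dense modulo $h$. Hence there is a fixed $L$ such that, whatever the value of $\delta_j$, some $\delta_j-is$ with $0\le i<L$ lies in $Q$ modulo $h$. Put $C=C_{j+i}$ for this $i$. By Lemma 3, $\delta(C)$ is within $o(1)$ of $Q$, and

$$u(C)=s+o(1),\qquad v(C)=h-s+o(1),\qquad w_{j_1}+w_{j_2}-w_n=2h-1+o(1).$$

Thus $E(C)$ is maximal by Proposition 1, and Algorithm 2 returns it by Proposition 2. By Proposition 3 it does not induce a facet. ■

## 6 Comparison with computational experiments

The experiments in [11] use $R=1000$ and one coefficient vector for each $n\in\{10,25,40\}$, so that $n/R\le0.04$. We compare the published counts with our leading terms. No parameter has been fitted.

Table 1 takes, for each $n$, the right-hand side whose value of $\rho$ is closest to $1/2$. Corollary 1 models the last column by $W_1$, whose mean lies between 1 and 1.01 for these values of $n/R$.

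**Table 1.** Algorithm 1.

| $n$ | $\rho$ | Count in [11] | $\sqrt{6/\pi}\,2^nn^{-3/2}$ | Ratio |
|---|---|---|---|---|
| 10 | 0.5030 | 33 | 44.8 | 0.74 |
| 25 | 0.5045 | 317 317 | $3.71\cdot10^5$ | 0.86 |
| 40 | 0.5019 | 5 817 165 247 | $6.01\cdot10^9$ | 0.97 |

Table 2 compares the output of Algorithm 2 with $(1+n/2000)\,g(\rho)\,n^2$. The formula is evaluated at the positive values of $\rho$ reported in [11], which the headings show rounded.

**Table 2.** Algorithm 2.

| $\rho\approx$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.96 |
|---|---|---|---|---|---|---|---|---|---|
| $n=25$, count in [11] | 38 | 45 | 39 | 32 | 35 | 28 | 20 | 11 | 2 |
| $n=25$, formula | 33 | 43 | 45 | 42 | 36 | 27 | 18 | 10 | 1 |
| $n=40$, count in [11] | 103 | 136 | 140 | 121 | 96 | 103 | 60 | 22 | 5 |
| $n=40$, formula | 87 | 111 | 116 | 109 | 93 | 71 | 47 | 24 | 2 |

The formula omits the $O(n)$ term in (5), and it tends to underestimate at these sizes. It does account for the different shapes of the two counts in [11]. The growth rate of $M_1$ is largest at $\rho=1/2$, whereas $g$ is largest near $\rho=0.29$.

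## 7 Conclusions

We have determined the asymptotic output size of both identification procedures of [11] for uniform coefficients, when $n/R$ has a finite limit and $b/S$ tends to a number in $(0,1)$. The number of all maximal covers is exponential, and it keeps a random factor that comes from the lightest and heaviest variables. The number found from consecutive minimal covers and alternates is quadratic and concentrated. Nearly all the covers that the second procedure misses induce facets, and all of them do when $\rho>1/3$.

Our results give no rates of convergence, and they do not cover bounded $R$ or the cases $\rho=0$ and $\rho=1$. The behaviour of the facets at $\rho=1/3$ also remains open.
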